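# When Does the Stationary Distribution of Federated Averaging Have a Density?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step size, FedAvg has a stationary distribution whose mean and covariance are well understood. When clients hold finite datasets, the gradient noise is discrete, and this distribution can live on a fractal. We determine when it has a density, for generic strongly convex losses in any dimension and rounds of bounded length. There is a sharp threshold: a density exists if the entropy of a round exceeds its mean volume contraction, and the law is singular if the entropy is smaller. When clients share their data, adding local steps alone can cross this threshold. With large private datasets, the number of derivatives of the density grows linearly with the number of clients $N$, and the law is within $N^{-1/2+o(1)}$ of a Gaussian in total variation.

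## 1 INTRODUCTION

In federated averaging (FedAvg; McMahan et al., 2017), $N$ clients each take $H$ stochastic gradient steps of size $\gamma$, and a server averages the results. Mangold et al. (2025) treated the server's iterates as a Markov chain. They proved convergence to a unique stationary distribution $\pi$, split its bias into a heterogeneity term and a noise term, and showed that its covariance is of order $\gamma/N$.

It is tempting to picture $\pi$ as a Gaussian with these two moments. However, on finite datasets a round applies one of finitely many contractions, which is the standard way of building a fractal. Averaging does not always help: some quadratic problems have a singular stationary law for every $N$. We therefore ask *when $\pi$ has a density, and how clients and local steps affect the answer*.

An answer valid for all datasets would settle the long-standing problem of Bernoulli convolutions, which is the case of one client, two samples and one dimension. We answer the question for generic data, meaning almost surely after an arbitrarily small random perturbation of the losses. The perturbation is drawn once, and the algorithm's noise remains discrete. Our contributions are the following.

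- We prove a sharp threshold. The law $\pi$ has a density if the entropy $\mathsf h$ of the *unordered* collection of local sample paths exceeds the mean volume contraction $\chi$ of a round, and it is singular if $\mathsf h<\chi$. This covers nonlinear losses, every dimension and arbitrarily small step sizes. To our knowledge it is new even for SGD.
- We show that with shared data, $H=1$ requires a number of clients exponential in the dimension. With $H$ of order $\log N$, a linear number suffices.
- For large private datasets, we show that smoothness has a linear speed-up: the density has of order $N\log n/\gamma$ derivatives, where $n$ is the size of a dataset. We deduce that the mean and covariance describe $\pi$ in total variation as $N\to\infty$.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $DT$ for the Jacobian of $T$, and $\hat\nu$ for the Fourier transform of $\nu$. Densities and singularity refer to Lebesgue measure. The dimension $\dim\nu$ is the least Hausdorff dimension of a Borel set of full mass. Logarithms are natural, and $C$ denotes constants that may change from line to line.

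## 2 PRELIMINARIES

**Federated Averaging on Finite Datasets.** Let $(F_i)_{i\in\mathcal I}$ be finitely many sample losses on $\mathbb R^d$. Client $c$ holds a set $\mathcal D_c\subset\mathcal I$ of $n\ge2$ samples, and draws from it uniformly and independently at each local step. The data are *private* if the $\mathcal D_c$ are disjoint, and *shared* if they are all equal. Other overlaps are allowed.

A local step applies $G_i=\mathrm{Id}-\gamma\nabla F_i$. For a *word* $a=(a_1,\dots,a_l)$ of samples, set $G_a=G_{a_l}\circ\dots\circ G_{a_1}$. In one round the clients draw $N$ words of length $H$. We call their empirical distribution $z$ the *symbol* of the round. The server's iterate is updated by the map
$$T_z=\sum_a z(a)\,G_a .$$
Symbols are i.i.d., with a law $p$ whose support $\mathsf Z$ is finite.

**Assumptions.** The following is in force throughout.

**A1 (Regularity).** Each loss is $C^2$, with Hessian between $\mu\,\mathrm{Id}$ and $L\,\mathrm{Id}$ for some $\mu>0$. Moreover, $\gamma HL\le1/2$.

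This includes regularized logistic regression, and the regime $\gamma H\to0$ in which Mangold et al. (2025) expand the bias. Set $\rho=(1-\gamma\mu)^H$ and $\sigma=1-\gamma HL$. By telescoping, a product of $l$ Jacobians $DG_i$ is within $\gamma lL$ of $\mathrm{Id}$. Hence
$$\|DT_z\|\le\rho,\qquad \|DT_z-\mathrm{Id}\|\le1-\sigma . \tag{1}$$
Each $T_z$ is therefore a contraction and a diffeomorphism, with a $1/\sigma$-Lipschitz inverse. The chain has a unique stationary law $\pi$. We define the *entropy* and the *volume contraction* of a round by
$$\mathsf h=-\sum_z p(z)\log p(z),\qquad \chi=-\sum_z p(z)\int\log\det DT_z\,\mathrm d\pi .$$
By (1),
$$\gamma H\mu<\log(1/\rho)\le\chi/d\le\log(1/\sigma)<\tfrac32\gamma HL . \tag{2}$$

We use two models of generic data. In both, the perturbation can be as small as we wish.

**A2 (Random Fourier Perturbation).** Let $(\psi_k)_{k\ge1}$ enumerate the functions $\cos\langle\xi,\cdot\rangle$ and $\sin\langle\xi,\cdot\rangle$ for nonzero $\xi\in\mathbb Q^d$. Each is multiplied by a positive amplitude, so that $\sum_k(\|\nabla\psi_k\|_\infty+\|\nabla^2\psi_k\|_\infty)<\infty$. The losses are $F_i^y=F_i+\sum_k y_{i,k}\psi_k$, with independent $y_{i,k}$ uniform on $[-1,1]$, and A1 holds for every $y$.

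**A3 (Private Data with Random Tilts).** The data are private. Each $F_i$ is $C^\infty$, with bounded derivatives of every order at least two. The losses are $F_i^b=F_i+\langle b_i,\cdot\rangle$, with independent $b_i\sim\mathcal N(0,\tau^2\mathrm{Id})$ for some $\tau>0$.

Superscripts $y$ and $b$ indicate dependence on the perturbation.

## 3 RELATED WORK

**Stationary Analysis of FedAvg.** The Markov chain approach to constant step sizes goes back to Pflug (1986) and Dieuleveut et al. (2020). After Mangold et al. (2025), it was applied to decentralized SGD (Versini et al., 2026) and used to identify the second-order bias of FedAvg (Tang and Peng, 2026). These works concern moments and weak or Wasserstein convergence, which cannot distinguish a density from a singular law.

**Fractal Stationary Laws.** Camuto et al. (2021) viewed SGD as an iterated function system. They bounded its generalization error through the dimension of its invariant law, and bounded that dimension from above. Theorem 1 gives a lower bound for generic data, and locates the transition to a density.

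**Absolute Continuity.** Bernoulli convolutions are singular for some contraction ratios above $1/2$ (Erdős, 1939), and have a density for almost all of them (Solomyak, 1995). An entropy threshold is known in several settings:

- typical self-similar measures on the line (Saglietti et al., 2018);
- nonlinear families on the line that satisfy a transversality condition (Simon et al., 2001);
- affine maps of norm below $1/2$ with typical translations (Jordan et al., 2007).

For nonlinear, non-conformal maps, Feng and Simon (2022) obtain dimension formulas under a generalized transversality hypothesis. These results do not cover our maps $T_z$, which are nonlinear, non-conformal and possibly very close to the identity. They are also built from the same few losses, so they cannot be perturbed independently.

**Transversality.** Our proofs borrow four ideas:

- averaging an $L^2$ norm over parameters (Pollicott and Simon, 1995; Solomyak, 1995);
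- extending this argument to Sobolev norms (Peres and Schlag, 2000);
- obtaining transversality from a large space of smooth perturbations (Tsujii, 2001);
- disintegrating the measure into more tractable pieces (Galicer et al., 2016; Saglietti et al., 2018).

The main new ingredient is that the derivative of a FedAvg iterate with respect to the losses reveals the last symbol. We turn this into uniform transversality by conditioning on side information of small entropy.

## 4 OBSTRUCTIONS TO REGULARITY

We begin with bounds that hold for all data. They follow from standard covering arguments.

**Proposition 1 (Obstructions).** *Assume A1.*

*(a) If $\mathsf h<\chi$, then $\pi$ is singular. In all cases, $\dim\pi\le\mathsf h/\log(1/\rho)$.*

*(b) If $\pi$ has a $C^r$ density on $\mathbb R^d$ for an integer $r\ge0$, then $r+d<N\log n/(\gamma\mu)$.*

No converse can hold for all data, as the following consequence of Erdős's theorem shows.

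**Proposition 2 (Exceptional Data).** *Let $d=H=1$ and $\gamma=(3-\sqrt5)/2$. Let $F_i(\theta)=\frac12(\theta-e_i)^2$, where half of each client's values $e_i$ are $1$ and half are $-1$. Then $\pi$ is singular for every $N$ and every even $n$.*

Both propositions are proved in Appendix A.

## 5 THE ENTROPY THRESHOLD

Our main result is that, for generic data, the obstruction in Proposition 1(a) is the only one.

**Theorem 1 (Existence of a Density).** *Assume A1 and A2. For almost every $y$:*

*(a) if $\mathsf h>\chi(y)$, then $\pi^y$ has a density;*

*(b) $\dim\pi^y\ge\min\{d,\ \mathsf h/\log(1/\sigma)\}$.*

The proof is in Appendix B. For private data, $\mathsf h=NH\log n$. By (2) and Proposition 1, $\dim\pi^y$ is then $\min\{d,N\log n/\gamma\}$, up to factors depending only on $\mu$ and $L$.

The threshold is explicit when the unperturbed losses are quadratic with a common Hessian $A$. As the perturbation vanishes, $\chi(y)\to-H\log\det(\mathrm{Id}-\gamma A)$ uniformly in $y$. The critical number of clients with private data is thus
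$$N^\star=\frac{-\log\det(\mathrm{Id}-\gamma A)}{\log n}\approx\frac{\gamma\operatorname{tr}A}{\log n}.$$

With shared data, the server forgets which client drew which word, and this lowers the entropy.

**Corollary 1 (Clients and Local Steps).** *Assume A1 and A2. Then the following conditions are sufficient.*

| Data | Singular for every $y$ | Density for almost every $y$ |
|---|---|---|
| Private | $N\log n\le\gamma\mu d$ | $N\log n\ge\frac32\gamma Ld$ |
| Shared, $H=1$ | $(n-1)\log(N+1)\le\gamma\mu d$ | $\mathsf h\ge\frac32\gamma Ld$ |
| Shared, $n^H\ge N^2$ | $N\log n\le\gamma\mu d$ | $N\log n\ge3\gamma Ld$ |

*Proof.* A symbol determines the clients' words up to their order, so $NH\log n-\log N!\le\mathsf h\le NH\log n$. The upper bound is attained for private data. If $n^H\ge N^2$, then $\log N!\le\frac12NH\log n$. For shared data and $H=1$, there are at most $(N+1)^{n-1}$ symbols. Now apply (2), Proposition 1 and Theorem 1. ∎

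For example, let $N=1000$ clients share two samples, with $d=700$, $\gamma=0.01$, $\mu=1$ and $L=2$. The stationary law is always singular for $H=1$, and it generically has a density for $H=20$.

## 6 SMOOTHNESS AND GAUSSIAN APPROXIMATION

When each dataset is larger than the memory of the chain, linear perturbations suffice and give quantitative results. Set
$$M=\Big\lceil\frac1{\gamma\mu}\log\frac8{\gamma\mu}\Big\rceil,\qquad n_0=128M .$$

**Theorem 2 (Linear Speed-Up of Smoothness).** *Assume A1 and A3. For almost every $b$, the law $\pi^b$ has a $C^r$ density for every integer $r\ge0$ such that*
$$r+d+1\le\frac{N\log(n/n_0)}{9\gamma L}.$$

We prove this in Appendix C.2. For $n\ge n_0^2$, the right side matches the bound of Proposition 1(b) up to a factor $18L/\mu$. Smoothness is thus governed by the same ratio $N/\gamma$ as the inverse of the stationary variance.

The estimate behind Theorem 2 is uniform in $N$ at the scale of the fluctuations. This gives our last result.

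**Theorem 3 (Gaussian Approximation in Total Variation).** *Assume A1 and A3, with $d,\gamma,H,\mu,L,\tau$ and $n>n_0$ fixed. Suppose that $\|\nabla F_i(0)\|$ and the derivative bounds in A3 are bounded uniformly in $i$ and $N$. Let $\mathcal N^b$ be the Gaussian law with the same mean and covariance as $\pi^b$. Then, for every $\epsilon>0$,*
$$N^{1/2-\epsilon}\,\|\pi^b-\mathcal N^b\|_{\mathrm{TV}}\longrightarrow0\qquad\text{in probability over }b,\text{ as }N\to\infty .$$

The proof is in Appendix C.3. For typical data, the two moments studied by Mangold et al. (2025) therefore approximate the stationary probability of every Borel event. The condition $\tau>0$ cannot be removed: in Proposition 2, the two laws are mutually singular for every $N$.

## 7 CONCLUSION

For generic finite datasets, whether FedAvg's stationary law has a density is decided by comparing the entropy of a round with its volume contraction. Private data add entropy linearly in the number of clients. Shared data do so once there are enough local steps to tell the clients' paths apart.

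We have not treated the critical case $\mathsf h=\chi$, the exact dimension below the threshold, or smoothness for small datasets. Long rounds are also open: when $\gamma HL$ is large, the averaged map need not be invertible, although every local map is.

# Supplementary Materials

## A Coding of the Stationary Law – Proof of Propositions 1 and 2

We number rounds backwards, so that round $1$ is the most recent. For a *string* $w=(z_1,\dots,z_m)$ of symbols, let $T_w=T_{z_1}\circ\dots\circ T_{z_m}$. Equip $\Omega=\mathsf Z^{\mathbb N}$ with the product law $\mathbb P$ and the shift $S$. Write $\omega|m$ for the first $m$ symbols of $\omega$, and $[w]$ for the set of sequences beginning with $w$.

The limit $\Theta(\omega)=\lim_mT_{\omega|m}(x)$ does not depend on $x$. It is continuous in $\omega$ and has law $\pi$.

Since $\|G_i(x)\|\le(1-\gamma\mu)\|x\|+\gamma\|\nabla F_i(0)\|$, a large closed ball $\mathsf B$ is mapped into itself by all $G_i$ and $T_z$. Under A2, one ball works for all $y$. We give the space of $y$ its compact product topology, for which $G_i^y(x)$ and $DG_i^y(x)$ are jointly continuous in $(y,x)$.

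**Lemma 1 (Volume).** *For almost every $\omega$, $-m^{-1}\log\det DT_{\omega|m}(x)\to\chi$, uniformly in $x\in\mathsf B$. Under A2, the left side is continuous in $y$, uniformly in $m$, $\omega$ and $x\in\mathsf B$.*

*Proof.* The left side is the average over $t\le m$ of $-\log\det DT_{z_t}(x_t)$, where $x_t=T_{z_{t+1}}\circ\dots\circ T_{z_m}(x)$. We have $\|x_t-\Theta(S^t\omega)\|\le\rho^{m-t}\operatorname{diam}\mathsf B$. The first claim follows from uniform continuity and Birkhoff's theorem. Replacing $y$ by $y'$ moves each $x_t$ by at most $\max_z\sup_{\mathsf B}\|T^y_z-T^{y'}_z\|/(1-\rho)$, which gives the second. ∎

**Proof of Proposition 1.** (a) Fix $\epsilon>0$. Let $E_m$ be the union of the sets $T_w(\mathsf B)$ over the strings of length $m$ with
$$\mathbb P[w]\ge e^{-m(\mathsf h+\epsilon)},\qquad \sup_{\mathsf B}\det DT_w\le e^{-m(\chi-\epsilon)} .$$
By the law of large numbers and Lemma 1, $E=\liminf_mE_m$ has full mass. The volume of $E_m$ is at most $Ce^{m(\mathsf h-\chi+2\epsilon)}$, so $E$ is Lebesgue-null if $\mathsf h+2\epsilon<\chi$. Also, $E_m$ is a union of at most $e^{m(\mathsf h+\epsilon)}$ sets of diameter at most $C\rho^m$. Hence $E$ has dimension at most $(\mathsf h+\epsilon)/\log(1/\rho)$. Let $\epsilon\to0$.

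(b) Let $x=\Theta(\omega)$ be a boundary point of the compact support $\Theta(\Omega)$. A $C^r$ density vanishes at $x$ together with its derivatives up to order $r$. The ball of radius $\rho^m\operatorname{diam}\mathsf B$ around $x$ then has mass $o(\rho^{m(r+d)})$. This ball contains $\Theta([\omega|m])$, so its mass is at least $n^{-NHm}$. Thus $(r+d)\log(1/\rho)<NH\log n$, and (2) concludes. ∎

**Proof of Proposition 2.** Let $\lambda=1-\gamma=(\sqrt5-1)/2$. Then $\Theta=\frac\gamma N\sum_c\sum_{l\ge0}\lambda^le_{c,l}$ with independent signs $e_{c,l}$, so $\hat\pi(\xi)=\prod_l\cos(\gamma\lambda^l\xi/N)^N$. Erdős (1939) proved that, for this $\lambda$, the product $\prod_l\cos(\lambda^l\xi)$ does not tend to $0$ as $\xi\to\infty$. Hence $\pi$ has no density. The $T_z$ are diffeomorphisms, so the absolutely continuous part of $\pi$ is itself invariant. By uniqueness of $\pi$, it is zero. ∎

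## B Existence of a Density – Proof of Theorem 1

### B.1 The Graph of a Run

Fix either a sequence $\omega$, or a string $w$ of length $m$ and a starting point $x$. Let $\theta_t$ be the server iterate at the start of round $t$, so that $\theta_{t-1}=T_{z_t}(\theta_t)$. The output $\theta_0$ is $\Theta(\omega)$ or $T_w(x)$.

The *graph* of the run is defined as follows.

- It has a node $(t,a)$, located at $G_a(\theta_t)$, for each prefix $a$ of a word in the support of $z_t$. The empty prefix is the *root* of round $t$, and the full words are its *leaves*.
- An edge $e$ joins $(t,a)$ to each node $(t,ai)$. Its label is $i_e=i$, and its query point is $x_e=G_a(\theta_t)$.
- If a round $t\ge2$ has a single leaf, that leaf is identified with the root of round $t-1$. Averaging is not otherwise represented in the graph.

The run is *separated* if distinct nodes have distinct locations. In that case, distinct edges have distinct pairs $(i_e,x_e)$.

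By the chain rule,
$$\frac{\partial\theta_0}{\partial y_{i,k}}=-\gamma\sum_{e:\,i_e=i}B_e\,\nabla\psi_k(x_e), \tag{3}$$
where $B_e$ is the Jacobian of $\theta_0$ with respect to the endpoint of $e$. For the edge from $(t,a)$ to $(t,ai)$,
$$B_e=DT_{z_1}(\theta_1)\cdots DT_{z_{t-1}}(\theta_{t-1})\sum_{a'}z_t(aia')\,DG_{a'}\big(G_{ai}(\theta_t)\big).$$
The last sum is a positive multiple of a matrix within $1/2$ of $\mathrm{Id}$. So $B_e$ is invertible, and $\|B_e\|\le\rho^{t-1}$. Each round has at most $NH$ edges, so the series (3) converges uniformly. It is therefore valid for infinite runs, and continuous in $(\omega,y)$. The same formula holds for the location $x_v$ of any node $v$, with the corresponding Jacobians $B_{v,e}$.

**Lemma 2 (Richness).** *Let $x_j$ be countably many distinct points, and let $\sum_j\|u_j\|<\infty$. If $\sum_j\langle u_j,\nabla\psi_k(x_j)\rangle=0$ for all $k$, then all $u_j$ vanish.*

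*Proof.* We have $\sum_j\langle u_j,\xi\rangle e^{\mathrm i\langle\xi,x_j\rangle}=0$ for rational $\xi$, hence for all $\xi$ by continuity. For almost every direction $\xi_0$, the numbers $\langle\xi_0,x_j\rangle$ are distinct. Restricting $\xi$ to $\mathbb R\xi_0$ shows that the measure $\sum_j\langle u_j,\xi_0\rangle\delta_{\langle\xi_0,x_j\rangle}$ has zero Fourier transform. So $\langle u_j,\xi_0\rangle=0$ for almost every $\xi_0$. ∎

**Lemma 3 (Typical Runs Are Separated).** *For almost every $y$, $\mathbb P$-almost every $\omega$ is separated.*

*Proof.* **No atoms.** Suppose that $\pi^y$ has atoms, and let $\mathsf A$ be the finite set of those of maximal mass. The identity $\pi\{x\}=\sum_zp(z)\pi\{T_z^{-1}x\}$ gives $T_z^{-1}\mathsf A\subset\mathsf A$. Thus each contraction $T_z$ permutes $\mathsf A$, and $\mathsf A$ is a single common fixed point $\theta$.

Take $i\ne j$ in $\mathcal D_1$. Since $n\ge2$, there is a round in which client $1$ always draws $i$ and no client draws $j$. Let $z$ be its symbol, and let $z'$ be the symbol obtained by changing the first draw of client $1$ to $j$. From $T_z(\theta)=T_{z'}(\theta)$ and the injectivity of $G_i$, we get $\nabla F^y_i(\theta)=\nabla F^y_j(\theta)$.

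The point $\theta$ is the fixed point of $T_z^y$, so it does not depend on $(y_{j,k})_k$. Some $\nabla\psi_k(\theta)$ is nonzero. The last equality therefore has probability zero.

**Few bad starting points.** Fix a string $w$. Order its nodes as they are computed: oldest round first, then by length of prefix, breaking ties arbitrarily. For nodes $v'<v$, let $\mathcal Z$ be the set of $(x,y)$ for which $x_v=x_{v'}$ and the nodes before $v$ have distinct locations. Every non-separated run of $w$ lies in one of these finitely many sets.

There is an edge $e$ such that $B_{v,e}$ is a positive multiple of $\mathrm{Id}$ and $B_{v',e}=0$. If $v$ has an incoming edge, take that edge. Otherwise $v$ is an average of at least two leaves, and we take the edge into one that is not $v'$.

On $\mathcal Z$, the edges on which $x_v$ or $x_{v'}$ depends start before $v$, so their pairs $(i_e,x_e)$ are distinct. By (3) and Lemma 2, no nonzero vector is orthogonal to all the derivatives $\partial(x_v-x_{v'})/\partial y_{i,k}$. At each point of $\mathcal Z$, there is thus a set $I$ of $d$ coordinates for which $\partial_{y_I}(x_v-x_{v'})$ is invertible.

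Fix $I$ and the coordinates outside $I$. The part of $\mathcal Z$ where this matrix is invertible and $y_I\in(-1,1)^d$ is a $d$-dimensional $C^1$ manifold in the variables $(x,y_I)$. By Sard's theorem, almost every $y_I$ is a regular value of its projection onto $y_I$. At the corresponding points, $\partial_x(x_v-x_{v'})$ is invertible, so these points $x$ are isolated.

The exceptional $y$ form the projection of a $\sigma$-compact set, so Fubini's theorem applies. There are countably many choices of $w,v,v',I$. Hence, for almost every $y$, only countably many starting points give a non-separated finite run.

If $\omega$ is not separated, then some $\Theta(S^m\omega)$ is such a starting point. This has probability zero, because $\pi^y$ has no atoms. ∎

### B.2 Transversality

**Lemma 4 (The Derivative Reveals the Last Symbol).** *Fix $y$, and let $\omega,\omega'$ be separated with $z_1\ne z_1'$. Then the vectors $\partial(\Theta(\omega)-\Theta(\omega'))/\partial y_{i,k}$ span $\mathbb R^d$.*

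*Proof.* Suppose that $u\ne0$ is orthogonal to all of them. By (3) and Lemma 2, for each $i$ the two runs have the same vector measure $\sum_{e:\,i_e=i}(B_e^\top u)\,\delta_{x_e}$. The *weights* $B_e^\top u$ are nonzero, and separation prevents atoms from merging. So both runs have the same set of triples $(i_e,x_e,B_e^\top u)$.

The edge $e$ ends at $G_{i_e}(x_e)$, and nodes are determined by their locations. The two labelled, weighted graphs therefore coincide.

Each connected component is a tree whose terminal edges are the last steps of a single round $t$. Their weights are $z_t(a)u_t$, where $u_t=(DT_{z_1}\cdots DT_{z_{t-1}})^\top u$, and they sum to $u_t$. We have $u_1=u$, while $\|u_t\|<\|u\|$ for $t\ge2$. This identifies the component that contains round $1$.

In this component, the last $H$ labels on the path to a terminal node give a word $a$, and the last weight gives $z_1(a)$. The graph thus determines $z_1$, which contradicts $z_1\ne z_1'$. ∎

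**Lemma 5 (Uniform Transversality).** *Let $y^0$ satisfy the conclusion of Lemma 3, and let $\epsilon>0$. There exist $m_0$, a set $\mathcal G\subset\mathsf Z^{m_0}$ of probability at least $1-\epsilon$, a neighborhood $U$ of $y^0$ and a constant $C$ with the following property. If $w,w'$ begin with elements of $\mathcal G$ and have different first symbols, then for all $x,x'\in\mathsf B$ and $r>0$,*
$$\mathbb P_y\big(y\in U,\ \|T^y_w(x)-T^y_{w'}(x')\|<r\big)\le Cr^d . \tag{4}$$
*The same bound holds for $\Theta^y(\omega)-\Theta^y(\omega')$, under the same conditions on $\omega,\omega'$.*

*Proof.* Choose a compact set $\mathsf K$ of sequences separated at $y^0$, with $\mathbb P(\mathsf K)\ge1-\epsilon$. The pairs in $\mathsf K^2$ with different first symbols form a compact set. By Lemma 4 and continuity, there are $\eta>0$ and finitely many sets $I$ of $d$ coordinates with the following property. For each such pair, one of the matrices
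$$\Lambda=\partial_{y_I}\big(\Theta^y(\omega)-\Theta^y(\omega')\big)\big|_{y=y^0}$$
has smallest singular value at least $2\eta$.

Suppose that $w,w'$ share their first $m_0$ symbols with $\omega,\omega'$. We claim that $\partial_{y_I}(T^y_w(x)-T^y_{w'}(x'))$ is within $\eta$ of $\Lambda$ when $m_0$ is large and $y$ lies in a small box $U$ around $y^0$. Indeed, the tails of (3) are uniformly small. Its terms from any fixed round converge uniformly as $m_0\to\infty$ and $y\to y^0$. So $m_0$ and $U$ can be chosen independently of the pair, of $w,w'$ and of $x,x'$. Let $\mathcal G=\{\omega|m_0:\omega\in\mathsf K\}$.

Fix the coordinates outside $I$. On the resulting convex slice of $U$, the map $y_I\mapsto T^y_w(x)-T^y_{w'}(x')$ multiplies distances by at least $\eta$. The event in (4) meets this slice in a set of diameter at most $2r/\eta$, which proves (4). The last claim follows from Fatou's lemma. ∎

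### B.3 Conditioning on Side Information

Define $s_t=*$ if $(z_t,\dots,z_{t+m_0-1})\in\mathcal G$, and $s_t=z_t$ otherwise. Let $\mathbb P_s$ be the conditional law of $\omega$ given $s=(s_t)_{t\ge1}$. If two sequences with the same $s$ first differ in round $t$, then $s_t=*$. Lemma 5 therefore applies to their suffixes from round $t$ on.

**Lemma 6 (Entropy Loss).** *Let $\epsilon'=-\log(1-\epsilon)+\epsilon\log(|\mathsf Z|/\epsilon)$. Almost surely,*
$$\limsup_m\ m^{-1}\log\mathbb P_s[\omega|m]\le-\mathsf h+\epsilon' .$$

*Proof.* Let $R_m$ be the conditional probability of the observed $(s_1,\dots,s_m)$ given $(s_t)_{t>m}$. The variables $(s_t)_{t>m}$ are independent of $\omega|m$, so Bayes' rule gives $\mathbb P_s[\omega|m]\le\mathbb P[\omega|m]/R_m$.

Define a probability $\lambda$ by $\lambda(*)=1-\epsilon$ and $\lambda(z)=\epsilon/|\mathsf Z|$. Then $\mathbb E[\prod_{t\le m}\lambda(s_t)/R_m]\le1$. By Markov's inequality and the Borel–Cantelli lemma, $R_m\ge m^{-2}\prod_{t\le m}\lambda(s_t)$ for all large $m$.

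By Birkhoff's theorem, $-m^{-1}\sum_{t\le m}\log\lambda(s_t)$ has a limit at most $\epsilon'$. Finally, $m^{-1}\log\mathbb P[\omega|m]\to-\mathsf h$. ∎

### B.4 Conclusion of the Proof

Fix $y^0$ as in Lemma 3, and write $\chi=\chi(y^0)$. Given $\epsilon$, take $\mathcal G$ and $U$ from Lemma 5. Set
$$J_w=\sup_{y\in U,\ x\in\mathsf B}\big(\det DT^y_w(x)\big)^{-1}.$$
By Lemma 1, we may shrink $U$ so that $\limsup_m m^{-1}\log J_{\omega|m}\le\chi+\epsilon$ almost surely.

For $K\in\mathbb N$, let $Q=Q_{s,K}$ be the restriction of $\mathbb P_s$ to the sequences that satisfy
$$\mathbb P_s[\omega|m]\le Ke^{-m(\mathsf h-2\epsilon')},\qquad J_{\omega|m}\le Ke^{m(\chi+2\epsilon)}\qquad\text{for all }m. \tag{5}$$
This measure does not depend on $y$. For almost every $s$, it increases to $\mathbb P_s$ as $K\to\infty$.

**Density.** Suppose that $\mathsf h>\chi$, and choose $\epsilon$ so that $\delta=\mathsf h-\chi-2\epsilon-2\epsilon'>0$. Let $\varphi$ be a smooth probability density supported in $\mathsf B$, and let $\varphi_w$ be its image under $T_w^y$. The densities $\nu_m^y=\sum_{|w|=m}Q[w]\varphi_w$ converge weakly to the image $\Theta^y_*Q$ of $Q$. We bound their $L^2$ norms for $m>m_0$.

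Take $w,w'$ of length $m$ and of positive $Q$-mass. Write $w=w_0w_1$ and $w'=w_0w_1'$, where $w_0$ is their longest common prefix of length at most $m-m_0$. A change of variables gives
$$\int\varphi_w\varphi_{w'}=\int\frac{\varphi_{w_1}\varphi_{w_1'}}{\det DT^y_{w_0}}\le J_{w_0}\int\varphi_{w_1}\varphi_{w_1'} .$$
If $|w_1|=m_0$, the last integral is bounded by a constant. Otherwise, (4) applies to $w_1,w_1'$. Let $X,X'$ be independent with density $\varphi$. Then
$$\int\varphi_{w_1}\varphi_{w_1'}=\lim_{r\to0}\frac{\mathbb P(\|T^y_{w_1}(X)-T^y_{w_1'}(X')\|<r)}{\operatorname{vol}B(0,r)} .$$
By Fatou's lemma and (4), the integral of this quantity over $y\in U$ is at most $C$. Summing over pairs and using (5),
$$\int_U\|\nu_m^y\|_{L^2}^2\,\mathrm dy\le C\sum_{j\ge0}\sum_{|w_0|=j}Q[w_0]^2J_{w_0}\le CK^2\sum_{j\ge0}e^{-\delta j}.$$

This bound does not depend on $m$. By Plancherel's theorem and Fatou's lemma, $\Theta^y_*Q$ has an $L^2$ density for almost every $y\in U$.

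Now apply Fubini's theorem and let $K\to\infty$. For almost every $y\in U$, the measure $\Theta^y_*\mathbb P_s$ is absolutely continuous for almost every $s$. So is the mixture $\pi^y$ of these measures. Countably many such neighborhoods $U$ cover all the $y^0$ considered, which proves (a).

**Dimension.** Let $0<\alpha<\min\{d,\mathsf h/\log(1/\sigma)\}$. Choose $\epsilon$ so that $\alpha\log(1/\sigma)<\mathsf h-2\epsilon'$. If $\omega,\omega'$ first differ in round $j+1$, then
$$\|\Theta^y(\omega)-\Theta^y(\omega')\|\ge\sigma^j\|\Theta^y(S^j\omega)-\Theta^y(S^j\omega')\| .$$
By (5), $Q$ has no atoms. Since $\alpha<d$, (4) and (5) give
$$\int_U\iint\frac{Q(\mathrm d\omega)\,Q(\mathrm d\omega')}{\|\Theta^y(\omega)-\Theta^y(\omega')\|^\alpha}\,\mathrm dy\le CK\sum_{j\ge0}\sigma^{-j\alpha}e^{-j(\mathsf h-2\epsilon')}<\infty .$$
Thus, for almost every $y\in U$, the measures $\Theta^y_*Q_{s,K}$ have finite $\alpha$-energy for all $K$ and almost every $s$.

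A set of full $\pi^y$-mass has full $\Theta^y_*\mathbb P_s$-mass for almost every $s$. It therefore carries a nonzero measure of finite $\alpha$-energy, and has dimension at least $\alpha$. A countable covering and a sequence of exponents $\alpha$ give (b). ∎

## C Smoothness – Proof of Theorems 2 and 3

In this appendix we assume A3 and $n>n_0$. Fix an integer $k\ge1$ and set $\kappa=2k+d$. Constants may depend on $k,d,\gamma,H,\mu,L,\tau,n$ and the derivative bounds, but not on $N$.

### C.1 A Sobolev Estimate

**Side Information.** Let $q=\lfloor(n/2M)^{1/3}\rfloor\ge4$. Split each dataset, in the same way, into *colors* of between $q$ and $2q$ samples. Number each client's draws backwards in time. A draw is *isolated* if no other draw of that client within $M$ positions has the same color.

We reveal the colors of all draws and the values of the non-isolated ones. Given this information, the isolated draws are independent and uniform within their colors. Let $\omega,\omega'$ be two conditionally independent sequences with this law, independent of $b$.

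Let $\alpha_m$ be the probability that a given client has the same draws in $\omega$ and $\omega'$ during rounds $1,\dots,m$. These events are independent across clients.

**Lemma 7 (Collisions).** *We have $\alpha_1<1$ and $\alpha_m\le2^M(n_0/n)^{mH/3}$.*

*Proof.* The first draw is isolated with positive probability, so $\alpha_1<1$.

Call a position a *repeat* if its color occurs at one of the $M$ positions with the next smaller indices. Given all draws with smaller indices, this has probability at most $2qM/n$. If a position is neither isolated nor a repeat, the next position of its color lies within distance $M$ and is a repeat.

So at most $2R$ of the first $mH$ draws are non-isolated, where $R$ counts the repeats among the first $mH+M$. Therefore
$$\alpha_m\le q^{-mH}\,\mathbb E\,q^{2R}\le q^{-mH}(1+2Mq^3/n)^{mH+M}\le2^M(2/q)^{mH}.$$
Finally, $q\ge\frac12(n/2M)^{1/3}$ gives $2/q\le(n_0/n)^{1/3}$. ∎

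Let $j$ be the number of initial rounds in which $\omega$ and $\omega'$ agree. Let $\ell\ge1$ be the number of clients whose draws differ in round $j+1$. As before, $\varphi$ is a fixed smooth, compactly supported density, and $\varphi_w$ is its image under $T_w^b$.

**Lemma 8 (One Pair of Runs).** *Fix $\omega,\omega'$, and let $w=\omega|m$ and $w'=\omega'|m$. Then*
$$\Big|\mathbb E_b\int\langle\nabla^k\varphi_w,\nabla^k\varphi_{w'}\rangle\Big|\le\begin{cases}C(1+j)^C\sigma^{-j\kappa}(N/\sqrt\ell)^\kappa&\text{if }j<m,\\ C(1+m)^C\sigma^{-m\kappa}&\text{if }j\ge m.\end{cases}$$

*Proof.* Let $X,X'$ be independent with density $\varphi$, and let $\Delta=T_w^b(X)-T_{w'}^b(X')$. Let $\Phi_r$ be a mollifier supported in $B(0,r)$, and let $\mathcal L$ be minus the Laplacian. For fixed $w$, the derivatives of $\varphi_w$ are bounded uniformly in $b$. Integration by parts and dominated convergence give
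$$\mathbb E_b\int\langle\nabla^k\varphi_w,\nabla^k\varphi_{w'}\rangle=\lim_{r\to0}\mathbb E\big[(\mathcal L^k\Phi_r)(\Delta)\big]. \tag{6}$$
It thus suffices to bound the derivatives of order $2k$ of a conditional density of $\Delta$, on a deterministic ball around $0$.

**A transversal direction.** Suppose that $j<m$, and write $w=w_0w_1$ and $w'=w_0w_1'$ with $|w_0|=j$. For each of the $\ell$ clients, pick a position in round $j+1$ at which the two runs differ. Let $i_c$ be the sample that $\omega$ draws there.

Put $\beta=\ell^{-1/2}\sum_cb_{i_c}$. This Gaussian vector is independent of the orthogonal complement $b^\perp$. Condition on $(X,X',b^\perp)$, so that each $b_{i_c}$ equals a constant plus $\beta/\sqrt\ell$. Define
$$V(\beta)=-\frac N{\gamma\sqrt\ell}\big(T^b_{w_1}(X)-T^b_{w_1'}(X')\big).$$

As in (3), the derivative of $T^b_{w_1}(X)$ in $b_i$ is $-\gamma\sum_{e:\,i_e=i}B_e$. For a client's $l$-th most recent draw, $\|NB_e\|\le(1-\gamma\mu)^{l-1}$. If $l\le H$, we also have $\|NB_e-\mathrm{Id}\|\le1/2$.

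The chosen positions are isolated, and $H\le M$. Among the first $M$ draws of client $c$, the sample $i_c$ thus occurs exactly once in $w_1$ and never in $w_1'$. The older draws of both runs contribute at most $2(1-\gamma\mu)^M/(\gamma\mu)\le1/4$. Averaging over the $\ell$ clients gives
$$\|DV(\beta)-\mathrm{Id}\|\le3/4\qquad\text{for all }\beta .$$

Every derivative of a round map that involves $\beta$ is $O(\sqrt\ell/N)$, because only $\ell$ of its $N$ terms depend on $\beta$, and they do so through $\beta/\sqrt\ell$. Its other derivatives are bounded. Using $\|DT_z\|\le\rho<1$ and induction on the order, all $\beta$-derivatives of the server iterates are $O(\sqrt\ell/N)$, uniformly over rounds.

Hence $V$ is a diffeomorphism of $\mathbb R^d$, and both $V$ and its inverse have bounded derivatives of every positive order. In particular, the conditional density $g_V$ of $V$ is bounded, as are its derivatives of every order.

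**The common rounds.** We have $\Delta=A_1\cdots A_j\,(T^b_{w_1}(X)-T^b_{w_1'}(X'))$, where $A_t$ is the average of $DT_{z_t}$ on the segment between the two server iterates. By (1), $\|\sigma A_t^{-1}\|\le1$. As a function of $V$, each $\sigma A_t^{-1}$ has bounded derivatives. Leibniz's rule shows that $P(V)=\sigma^j(A_1\cdots A_j)^{-1}$ satisfies $\|\nabla^lP\|\le C_l(1+j)^l$.

Consider the normalized difference
$$\Xi=-\frac{N\sigma^{-j}}{\gamma\sqrt\ell}\,\Delta=P(V)^{-1}V .$$
For $\|x\|\le1/(C(1+j))$, the map $v\mapsto P(v)x$ is a $\frac12$-contraction of $\mathbb R^d$. So $\Xi=x$ holds for exactly one value $V=v(x)$. Differentiating $v=P(v)x$ shows that $Dv$ is invertible, and that each derivative of $v$ is bounded by a polynomial in $j$.

On this ball, $\Xi$ has the density $g_V(v(x))\,|\det Dv(x)|$, whose derivatives of order $2k$ are at most $C(1+j)^C$. Undoing the normalization multiplies them by $(N\sigma^{-j}/(\gamma\sqrt\ell))^\kappa$. With (6), this gives the first bound.

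If $j\ge m$, condition instead on $(b,X')$ and take $V=X-X'$. The server iterates have bounded derivatives in $X$, so the argument for the common rounds applies to $\Xi=\sigma^{-m}\Delta$. This gives the second bound. ∎

Let $\nu_m=\mathbb E[\varphi_{\omega|m}]$, which converges weakly to $\pi^b$. Jensen's inequality over the side information gives
$$\|\nabla^k\nu_m\|^2_{L^2}\le\mathbb E\int\langle\nabla^k\varphi_{\omega|m},\nabla^k\varphi_{\omega'|m}\rangle .$$
Apply Lemma 8 with $\mathbb P(j\ge m)=\alpha_m^N$, then Plancherel's theorem and Fatou's lemma. We obtain
$$\mathbb E_b\int\|\xi\|^{2k}|\hat\pi^b(\xi)|^2\,\mathrm d\xi\le C\,\mathbb E\big[(N/\sqrt\ell)^\kappa\mathbf 1_{j=0}\big]+CN^\kappa\sum_{m\ge1}(1+m)^C\sigma^{-m\kappa}\alpha_m^N . \tag{7}$$

### C.2 Proof of Theorem 2

The hypothesis forces $n>n_0$. Take $k=r+\lfloor d/2\rfloor+1$, so that $\kappa\le2(r+d+1)$. By (2),
$$\kappa\log(1/\sigma)<3(r+d+1)\gamma HL\le\tfrac13NH\log(n/n_0).$$
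By Lemma 7, the series in (7) converges. For almost every $b$, the law $\pi^b$ therefore has a density with $k$ derivatives in $L^2$. Since $k>r+d/2$, this density is $C^r$ by the Sobolev embedding. ∎

### C.3 Proof of Theorem 3

Fix $\delta>0$ with $(3+d)\delta<\epsilon$, and an integer $k\ge\max\{4,1/(2\delta)\}$. Let $\theta\sim\pi^b$, and let $g_N$ denote the law of $W=\sqrt N(\theta-\mathbb E\theta)$.

**Uniform Smoothness.** The number of clients whose draws differ in round $1$ is binomial with parameters $N$ and $1-\alpha_1>0$. By Chernoff's bound, the first term of (7) is $O(N^{\kappa/2})$.

Lemma 7 and $\alpha_m\le\alpha_1<1$ give $\alpha_m\le e^{-c_0m}$ for some $c_0>0$. The second term of (7) thus tends to zero as $N\to\infty$. After rescaling, $\mathbb E_b\int\|\xi\|^{2k}|\hat g_N|^2\le C$ for all large $N$.

Let $R_c=1+\max_{i\in\mathcal D_c}\|\nabla F_i^b(0)\|$. By Markov's inequality, with probability at least $1-C/K$ over $b$,
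$$\int\|\xi\|^{2k}|\hat g_N|^2\le K,\qquad\frac1N\sum_cR_c^3\le K . \tag{8}$$
Fix such a $b$, and identify $g_N$ with its density. From now on, constants may also depend on $K$.

**Weak Approximation.** Let $\bar T=\sum_zp(z)T_z$. Let $\theta^\circ$ be its fixed point, and let $\Gamma=D\bar T(\theta^\circ)$. By (8), $\|\theta^\circ\|\le C$. The output of client $c$ started at $\theta^\circ$ has norm at most $CR_c$.

Consider a stationary run $(\theta_t)_{t\in\mathbb Z}$, now indexed forwards in time, and set $\zeta_t=T_{z_t}(\theta^\circ)-\theta^\circ$. This is an average of $N$ independent centered vectors, so $\|\zeta_t\|_{L^k}\le C/\sqrt N$ by the Marcinkiewicz–Zygmund inequality. Since $\|\theta_t-\theta^\circ\|\le\rho\|\theta_{t-1}-\theta^\circ\|+\|\zeta_t\|$, we also have $\|\theta_t-\theta^\circ\|_{L^k}\le C/\sqrt N$.

Write $\theta_t-\theta^\circ=\Gamma(\theta_{t-1}-\theta^\circ)+\zeta_t+\mathcal R_t$, where
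$$\mathcal R_t=\big[\bar T(\theta_{t-1})-\theta^\circ-\Gamma(\theta_{t-1}-\theta^\circ)\big]+\big[(T_{z_t}-\bar T)(\theta_{t-1})-(T_{z_t}-\bar T)(\theta^\circ)\big].$$
The first bracket has norm at most $C\|\theta_{t-1}-\theta^\circ\|^2$. Given $\theta_{t-1}$, the second is an average of $N$ independent centered vectors of norm at most $2\|\theta_{t-1}-\theta^\circ\|$. Hence $\|\mathcal R_t\|_{L^2}\le C/N$.

Take $\theta=\theta_0$ and unroll the recursion. It follows that $W$ is within $C/\sqrt N$, in $L^2$, of $\sqrt N\sum_{t\ge0}\Gamma^t\zeta_{-t}$. In particular, their covariances differ by $O(N^{-1/2})$. The latter variable is a sum over clients of independent centered vectors of norm at most $CR_c/\sqrt N$.

Let $g$ be the centered Gaussian law with the covariance $\Sigma$ of $W$. Lindeberg's replacement argument and (8) give
$$|\hat g_N(\xi)-\hat g(\xi)|\le C(1+\|\xi\|)^3/\sqrt N . \tag{9}$$

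**Interpolation.** By (8), $\|g_N\|_{L^2}\le C$. The ellipsoid $\{x:x^\top\Sigma^{-1}x\le2d\}$ has $g_N$-mass at least $1/2$, so its volume is bounded below by the Cauchy–Schwarz inequality. Since $\|\Sigma\|\le C$, we get $\|\Sigma^{-1}\|\le C$. Thus $g$ has a density, and $\int\|\xi\|^{2k}|\hat g|^2\le C$.

Using (9) for $\|\xi\|\le N^\delta$ and (8) elsewhere,
$$\|g_N-g\|_{L^2}\le CN^{\delta(3+d/2)-1/2}+CN^{-\delta k}.$$
Both laws have bounded moments of order $k$. Splitting space at $\|x\|=N^\delta$ gives
$$\|g_N-g\|_{L^1}\le CN^{\delta d/2}\|g_N-g\|_{L^2}+CN^{-\delta k}\le CN^{\delta(3+d)-1/2}.$$
Total variation is invariant under invertible affine maps, and $K$ is arbitrary. This proves the theorem. ∎
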